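# Limits of Self-Bounding Multi-View Learning: No Rényi Order Gives Both a Valid Certificate and Fast Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-bounding multi-view algorithms train a two-level majority vote by gradient descent on a PAC-Bayesian bound with a Rényi penalty. We show that no order of this penalty gives both a valid bound and fast descent. For orders above one, we construct a problem of polynomial size with $V$ views in which a perfect vote has a C-Bound certificate of $o(1)$. Gradient descent nevertheless keeps a certificate of $1-o(1)$, and a risk of at least $1/9$, for a number of iterations equal to a tower of $V/2$ exponentials. A tower is also necessary, and sufficient, for the convex second-order objective. With the Kullback-Leibler divergence, the second-order PAC-Bayes-$\lambda$ bound takes time essentially exponential in the sample size. Orders below one make it quasi-polynomial, but the bounds are then false.

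## 1 Introduction

A self-bounding algorithm minimizes an upper bound on its own risk, and so returns a classifier together with a certificate. For majority votes, the standard objectives that account for diversity are the C-Bound (Lacasse et al., 2006), which Viallard et al. (2021) minimize by gradient descent, and the second-order bound of Masegosa et al. (2020). Goyal et al. (2017) brought PAC-Bayesian analysis to several views by placing a hyper-posterior over view-specific posteriors. Hennequin et al. (2024) train this whole hierarchy by gradient steps, with Rényi penalties of view-specific orders above one. They give no bound on the number of steps, and they ask whether order $1/2$ could tighten their certificates.

We know of no iteration lower bound for self-bounding algorithms. The closest results concern other objectives. Du et al. (2017) chain saddle points so that each multiplies the escape time by a constant. Mei et al. (2020b) show that softmax parameters leave a bad vertex slowly. The strongest result is that of Li et al. (2023) for softmax policy gradient. Each link of their chain of states raises the waiting time to a power, which gives a bound doubly exponential in the horizon. In multimodal networks, Huang et al. (2022) show that joint training can leave a modality unlearned.

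We borrow the idea of chaining delays, but each of our links exponentiates the delay. The gradient inside a view is multiplied by the weight of that view. When the vote stops needing the view's preferred voter, this weight decays roughly like $1/t$. A preference built over $T$ steps then takes $e^{\Omega(T)}$ steps to reverse, and meanwhile the next view builds its own wrong preference. The difficulty is to arrange this with only two levels, when the views interact through a positive semidefinite matrix of binary voters. Our contributions are as follows.

**A Tower Lower Bound for the Multi-view C-Bound.** Starting from uniform priors, gradient descent fails to learn a problem that a linear program solves. More data does not help.

**Extension to Second-Order Bounds.** The tower persists when the objective is a convex quadratic in the voters' weights. For that objective we also prove a tower upper bound.

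**A Classification of Rényi Orders.** The running time is non-elementary above order one, exponential at one, and quasi-polynomial below one. Validity fails exactly below one, which answers the question about order $1/2$ negatively. That order remains useful for training.

## 2 Self-Bounding Multi-view Learning

Labels lie in $\{-1,+1\}$. Each view $v\in[\![V]\!]$ has a finite list $\mathcal H_v$ of binary voters, with repetitions counted separately, and $N=\sum_v|\mathcal H_v|$. The priors $\mathcal P_v$ and the hyper-prior $\pi$ are uniform. A hyper-posterior $\rho$ and posteriors $\mathcal Q_v$ give $h\in\mathcal H_v$ the weight $w_h=\rho(v)\mathcal Q_v(h)$. The vote is the sign of $f=\sum_hw_hh$.

Put $\mu=\mathbb E[yf]$ and $\nu=\mathbb E[f^2]$. The Gibbs risk, disagreement and joint error are
$$\mathfrak R=\frac{1-\mu}2,\qquad d=\frac{1-\nu}2,\qquad e=\frac{1-2\mu+\nu}4.$$
Hats denote their values on an i.i.d. sample $S$ of size $m$.

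### 2.1 Multi-view PAC-Bayesian Bounds

Let $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\sum_hQ(h)^\alpha P(h)^{1-\alpha}$, with $D_1=\mathrm{KL}$. The penalty is
$$\Psi=\mathbb E_\rho[D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)]+D_\alpha(\rho\|\pi)\in[0,2\ln N].$$
Set $\psi_r=(\Psi+\ln\frac{2\sqrt m}\delta)/m$ and $\psi_e=\psi_d=(2\Psi+\ln\frac{4\sqrt m}\delta)/m$. Write $\overline{\mathrm{KL}}(q\|\psi)$ and $\underline{\mathrm{KL}}(q\|\psi)$ for the largest and smallest $k$ whose binary divergence $\mathrm{KL}(q\|k)$ is at most $\psi$. We study three bounds of Hennequin et al. (2024):
$$\mathcal E_{\rm II}=\frac{4(\hat e+\psi_e/\lambda)}{1-\lambda/2},\qquad \mathcal K_{\rm II}=4\,\overline{\mathrm{KL}}(\hat e\|\psi_e),\qquad \mathcal C=1-\frac{\max(\mu_-,0)^2}{\nu_+},$$
where $\mu_-=1-2\overline{\mathrm{KL}}(\hat{\mathfrak R}\|\psi_r)$ and $\nu_+=1-2\underline{\mathrm{KL}}(\hat d\|\psi_d)$. When all orders are at least one, each of them bounds the risk of the vote with high probability.

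### 2.2 Direct Minimization by Gradient Descent

We study the gradient descent version of their Algorithm 1, and read its softmax step in the usual way: $\rho=\operatorname{softmax}(\beta)$ and $\mathcal Q_v=\operatorname{softmax}((\omega_h)_{h\in\mathcal H_v})$, with logits $\theta=(\beta,\omega)$.

For an objective $F$, let $g=\nabla_wF$, $G_v=\sum_{h\in\mathcal H_v}\mathcal Q_v(h)g_h$ and $G=\sum_hw_hg_h$. A gradient step is
$$\beta_v\leftarrow\beta_v-\eta_t\,\rho(v)(G_v-G),\qquad \omega_h\leftarrow\omega_h-\eta_t\,w_h(g_h-G_v).\tag{1}$$
Adding a constant to $g$ changes nothing, and each block of logits keeps its sum.

A *descent run* starts at the priors ($\theta_0=0$), uses arbitrary steps $\eta_t\in[0,\bar\eta]$, and never increases $F$. This includes backtracking line search. We fix $\delta\in(0,1)$, $\lambda\in(0,2)$ and $\bar\eta>0$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=\exp(\operatorname{tow}(k))$.

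## 3 Rényi Orders Above One

### 3.1 Lower Bound for the Multi-view C-Bound

Our main result is the following (see Appendices C and D for the proof).

**Theorem 3.1 (Tower lower bound for the C-Bound).** *For every large integer $K$, there is a distribution with $V=2K$ views and $O(K^8)$ decision stumps with the following property. Let $m\ge K^{50}$, and let all orders $\alpha,\alpha_v$ be at least $1+1/K$. With probability $1-o(1)$ over $S$:*

1. *some vote has risk $0$ and certificate $\mathcal C=O(K^{-4})$;*
2. *every descent run on $\mathcal C$ has $\mathcal C\ge1-K^{-8}$ and risk at least $1/9$ at every iteration $t\le\operatorname{tow}(K)$.*

The learning problem itself is easy. Maximizing a margin common to all training examples is a linear program, and its solution has certificate $O(K^{-4})$.

### 3.2 Second-Order Multi-view Bounds

The delay does not come from the ratio in the C-Bound, or from nonconvexity of the penalty. It already occurs for $\hat e$, which is a convex quadratic in $w$.

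**Theorem 3.2 (Tower lower bound for second-order bounds).** *For every large $K$, there is a distribution with $O(K^6)$ views and $O(K^8)$ decision stumps with the following property. Under the assumptions of Theorem 3.1 on $m$ and the orders, with probability $1-o(1)$, every descent run on $F\in\{4\hat e,\mathcal E_{\rm II},\mathcal K_{\rm II}\}$ satisfies*
$$F(\theta_t)\ge\min_wF+K^{-8}/2\qquad\text{for all }t\le\operatorname{tow}(K).$$

The log-barrier that Hennequin et al. add to $\mathcal E_{\rm II}$ or $\mathcal K_{\rm II}$ is an increasing function of the bound, with bounded slope. It only rescales the steps, so the theorem covers it.

For the unpenalized objective, descent does eventually succeed, and a tower is the correct type of growth (see Appendix F).

**Theorem 3.3 (Tower upper bound).** *For every sample, $\gamma\in(0,1)$ and constant step $0<\eta\le1/3$, gradient descent on $\hat e$ from the priors is within $\gamma$ of the minimum after $\operatorname{tow}(H)$ iterations, where $H=(2^N/\gamma)^{O(1)}/\eta$.*

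## 4 Rényi Orders at Most One

Above order one, the penalty has bounded gradient and cannot keep weights away from zero. At order one its gradient diverges, but only logarithmically.

**Theorem 4.1 (Lower bound for KL).** *If all orders equal one, the conclusions of Theorems 3.1 and 3.2 hold for $t\le\min\{\operatorname{tow}(K),\exp(\sqrt m/K^{17})\}$. For $\mathcal E_{\rm II}$, one may replace $\sqrt m$ by $m$.*

Up to an increasing affine map, $\mathcal E_{\rm II}$ equals $\hat e+\tau\Psi$ with $\tau=2/(\lambda m)$. To bound the running time on this objective, we show that the penalty keeps every weight above a floor. This strategy follows Mei et al. (2020a) and Agarwal et al. (2021). Labbi et al. (2026) use penalties of Tsallis type together with a change of parametrization, whereas we keep the softmax. The remaining proofs of this section are in Appendix E.

**Theorem 4.2 (Upper bound for orders at most one).** *Let all orders equal $\alpha\in(0,1]$, let $F=\hat e+\tau\Psi$, and assume $\tau(1+\ln N)\le1$. Put*
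$$B=\ln N+\frac1{1-\alpha}\ln\Big(1+\frac{3(1-\alpha)}{\alpha\tau}\Big),$$
*with $B=\ln N+3/\tau$ when $\alpha=1$. There is $\eta_\alpha>0$, depending only on $\alpha$, such that gradient descent from the priors with constant step $\eta\le\eta_\alpha$ satisfies*
$$F(\theta_t)-\min_wF\le\frac{8\,(3N)^{4B+12}}{\eta t}.$$

Accuracy $\gamma$ thus takes $(Nm)^{O(\ln N)}/\gamma$ steps for fixed $\alpha<1$, and $\exp(O(m\ln N))/\gamma$ steps for $\alpha=1$. The latter is nearly tight. Taking the least $K$ with $\operatorname{tow}(K)\ge\exp(m)$ in Theorem 4.1 gives a lower bound of $\exp(m^{1-o(1)})$.

The fast orders, however, certify nothing. The example uses the familiar device of keeping a component in common with the prior, which Esposito et al. (2026) apply to transport inequalities.

**Proposition 4.3 (Orders below one are invalid).** *Fix a value below one for $\alpha$, or for a single $\alpha_v$. For every $m$, there is a problem with $\ln N=O(m)$ in which, for every sample, some vote has risk $1/2$ while $\mathcal E_{\rm II}$, $\mathcal K_{\rm II}$ and $\mathcal C$ are all $O(\ln m/m)$. An additive correction to $\Psi$ that restores validity must be $\Omega(\ln N)$.*

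The remedy is to use different orders for training and for certification.

**Corollary 4.4.** *Assume $\tau(1+\ln N)\le1$. Train with all orders equal to $1/2$ for $(Nm)^{O(\ln N)}/\gamma$ steps, and evaluate $\mathcal E_{\rm II}$ at the output with any orders at least one. This certificate is valid, and exceeds its minimum by at most $\gamma+O(\ln N/m)$.*

On the problem of Theorem 3.2 with $m=K^{50}$, this replaces $\operatorname{tow}(K)$ iterations by $K^{O(\ln K)}$.

## 5 Conclusion

Changing the Rényi order cannot make direct minimization both valid and fast. The table summarizes our results for $\mathcal E_{\rm II}$, at accuracy inverse polynomial in $N$.

| Common order | Valid certificate | Worst-case iterations |
|---|---|---|
| $\alpha<1$ | no | at most $(Nm)^{O(\ln N)}$ |
| $\alpha=1$ | yes | between $\exp(m^{1-o(1)})$ and $\exp(O(m\ln N))$ |
| $\alpha>1$ | yes | at least a tower of height $m^{\Omega(1)}$ |

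The lower bounds are asymptotic worst-case statements about the update (1), and we have not optimized their exponents. They do not cover the AdamW and COCOB updates used in the experiments of Hennequin et al., a learned $\lambda$, or the C-Bound with an added barrier. The heights in Theorems 3.2 and 3.3 also leave a gap.

# Supplementary Materials

## A Notation for the Lower Bounds

| Symbol | Value | Role |
|---|---|---|
| $n$ | $K^7$ | number of repeated voters in a view |
| $p$ | $K^{-7}$ | noise rate of the negative voters |
| $s$ | $K^{-5}$ | slope of the target profile |
| $\varepsilon$ | $s\sqrt K=K^{-9/2}$ | norm of the target profile |

We repeatedly use $K\varepsilon^2=o(p)$, $\varepsilon\sqrt p=o(p)$ and $Kp=o(s)$. Asymptotic notation in Appendices C and D refers to $K\to\infty$, uniformly in $m$, the orders and the iteration.

## B Mathematical Tools

**Lemma B.1.** *Along a unit direction in $\theta$, we have $\|w'\|_1\le1$, $\|w''\|_1\le2$ and $|\hat e''|\le3$. Moreover, $w_h|g_h-G|\le2\|\nabla_\theta F\|$ for every differentiable $F$.*

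*Proof.* Let $l_h=(\ln w_h)'$. Then
$$\sum_hw_hl_h^2=\operatorname{Var}_\rho(\beta')+\mathbb E_\rho\operatorname{Var}_{\mathcal Q_v}(\omega')\le1,$$
and $-l_h'=\operatorname{Var}_\rho(\beta')+\operatorname{Var}_{\mathcal Q_v}(\omega')\in[0,1]$. The first two claims follow from $w_h'=w_hl_h$ and $w_h''=w_h(l_h^2+l_h')$.

The weight of the erring voters, $W=(1-yf)/2$, therefore has $|W'|\le1/2$ and $|W''|\le1$. Since $\hat e$ is the sample mean of $W^2$, we get $|\hat e''|\le3$. Finally, (1) gives $w_h|g_h-G|\le|\partial_{\omega_h}F|+|\partial_{\beta_v}F|$. ∎

In the next two lemmas, $z(t)\in\mathbb R^M$ is a block of logits with sum zero and $z(0)=0$. We write $Z=\sum_ie^{z_i}\ge M$ and $x_i=e^{z_i}/Z$.

**Lemma B.2.** *Suppose $z_i\leftarrow z_i-a_tx_iX_{t,i}$, with $a_t\in[0,1]$ and $|X_{t,i}|\le1$. Let $u(t)=\sum_{t'<t}a_{t'}/Z_{t'}\le t$. Then:*

1. *$e^{-z_i(t)}\le1+2u(t)$, and the coordinates of $z(t)$ span at most $M\ln(1+2u(t))$;*
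2. *$\sum_{t'<t}a_{t'}\le M(1+2u(t))^M$;*
3. *if $X_{t,i}\le-\iota$ on $[T,T')$, with $\iota\in(0,1]$, then $1+2u(T')\le5(1+2T)/\iota$.*

*Proof.* A step increases $e^{-z_i}$ by at most $2a_tx_ie^{-z_i}=2a_t/Z$. The zero sum then gives $\max_iz_i\le(M-1)\ln(1+2u)$, so $Z\le M(1+2u)^{M-1}$. This proves the first two claims. In the third, each step decreases the positive quantity $e^{-z_i}$ by at least $\iota a_t/(2Z)$. Hence $u(T')-u(T)\le2(1+2T)/\iota$. ∎

**Lemma B.3.** *Suppose each step moves each coordinate by at most $1$, and $z_i$ decreases only when $z_i\ge\max_jz_j-B$. Then the coordinates always span at most $(B+2)(1+\ln M)$.*

*Proof.* The maximum is nonnegative, so no coordinate falls below $-B-1$.

Let $\bar z_k(t)$ be the mean of the $k$ largest coordinates, and suppose $\bar z_k(t+1)>\bar z_k(t)$. Because the total is fixed, some coordinate outside the new top $k$ has just decreased. It is now within $B+2$ of the maximum, so
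$$\bar z_{k+1}(t+1)\ge\bar z_k(t+1)-\frac{B+2}{k+1}.$$
Thus $\sup_t\bar z_k\le\sup_t\bar z_{k+1}+(B+2)/(k+1)$. Since $\bar z_M=0$, summing over $k$ gives $\bar z_1\le(B+2)\ln M$. ∎

**Lemma B.4.** *Let $k(q,\psi)$ be either inverted KL. Uniformly for $q\in[0.1,0.9]$, as $\psi\to0$,*
$$|k-q|=\Theta(\sqrt\psi),\qquad\partial_qk=1+O(\sqrt\psi),\qquad\partial_\psi k=O(\psi^{-1/2}).$$

*Proof.* Near $q$ we have $\mathrm{KL}(q\|k)=\Theta((k-q)^2)$. Implicit differentiation, as in Viallard et al. (2021), gives $\partial_\psi k=k(1-k)/(k-q)$ and $\partial_qk=(\operatorname{logit}k-\operatorname{logit}q)\,\partial_\psi k$. ∎

## C The Hard Multi-view Problem

### C.1 Construction

Index the views by the cycle $\mathbb Z_{2K}$, and let $|j|$ be the distance from $j$ to $0$. Choose one of the two perfect matchings of the cycle uniformly. Give each matched edge the signs $(+1,-1)$ or $(-1,+1)$, independently and uniformly. This defines $\xi\in\{\pm1\}^{2K}$ with $\sum_j\xi_j=0$ and
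$$\langle c,c'\rangle:=\mathbb E[(c\cdot\xi)(c'\cdot\xi)]=\frac12\sum_j(c_j-c_{j+1})(c'_j-c'_{j+1}).$$
This is a cyclic version of the chain quadratic of Nesterov (2004). We write $\|c\|$ for its seminorm.

Let $c^\circ_j=-s|j|$, so that $\|c^\circ\|=\varepsilon$ and $|c^\circ\cdot\xi|\le Ks<1$. Draw the label with $\mathbb E[y\mid\xi]=c^\circ\cdot\xi$. Then $\mathbb E[y\xi_j]$ equals $s$ at $j=0$, equals $-s$ at $j=K$, and vanishes elsewhere. Let $E$ be an independent event of probability $p$.

- **Views with $|j|\ge2$** contain the positive voter $h_j^+=\xi_j$ and copies of a negative voter $h_j^-$. The latter predicts $-y$ on $E$ and $-\xi_j$ otherwise. There is one copy if $|j|=2$, and there are $n$ copies if $|j|\ge3$.
- **Views with $|j|\le1$** contain $n$ voters that predict $\xi_j$, with one exception. Exactly one of view $0$ and its matched partner has $\xi_j=-y$. In that view, one uniformly chosen *corrected* voter predicts $y$.

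The input of a view is the vector of its voters' predictions, so every voter is a decision stump. Every voter satisfies $|\mathbb E[yh]|\le s+2p$.

Let $w^*$ be uniform over the $2K$ views, uniform inside the views $|j|\le1$, and concentrated on $h_j^+$ inside the others. Since $\sum_j\xi_j=0$,
$$yf_{w^*}=\frac2{2Kn}=K^{-8}\quad\text{on every example.}\tag{2}$$

The *padded* problem has $2K^6$ further views with one constant voter each. Half of them predict $+1$ and half predict $-1$.

### C.2 Votes with a Wrong Last View

Let $w_j^-$ be the total weight of the copies of $h_j^-$. Put $c_j=w_{h_j^+}-w_j^-$ for $|j|\ge2$ and $c_j=\rho(j)$ for $|j|\le1$. Also put $\sigma=\sum_jw_j^-$ and $\kappa=\max_{|j|\le1}c_j$. Let $b$ be the signed weight of the constant voters, if any, and let $w_{\rm cor}$ be the weight of the corrected voter. Then
$$f=b+c\cdot\xi+r,\qquad r=2y\,w_{\rm cor}+\mathbb 1_E\sum_jw_j^-(\xi_j-y),$$
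and
$$\mathbb E\big[\,|r|\;\big|\;\xi,y\big]\le2p(\kappa+\sigma)\le2p,\qquad\mathbb E[yr]\le2p\kappa-p\sigma.\tag{3}$$

**Lemma C.1.** *With or without padding, $c_K\le0$ implies*
$$\max_jc_j\le\sqrt{2K}\,\|c\|,\qquad\|c\|\le2\sqrt\nu+4p\sigma,\qquad\mu+p\sigma/2\le4\varepsilon\sqrt\nu.$$

*Proof.* The difference $c_j-c_K$ is a sum of at most $K$ edge differences, so Cauchy–Schwarz gives the first claim. Conditioning on $\xi$ and using (3),
$$\sqrt\nu\ge\|c\|-2p(\kappa+\sigma)\ge\|c\|/2-2p\sigma.$$
Finally, $\mu=\langle c^\circ,c\rangle+\mathbb E[yr]$ gives
$$\mu+p\sigma\le(\varepsilon+2p\sqrt{2K})\|c\|\le2\varepsilon\|c\|\le4\varepsilon\sqrt\nu+8\varepsilon p\sigma.\qquad∎$$

**Lemma C.2.** *Without padding, a vote with $c_K\le0$ and $\kappa>0$ has risk at least $1/8-o(1)$.*

*Proof.* Some edge has $|c_j-c_{j+1}|\ge\kappa/K$. It is matched with probability $1/2$. Given the other signs, at least one of its two orientations then makes $|c\cdot\xi|\ge\kappa/K$. By symmetry, $\Pr(c\cdot\xi\le-\kappa/K)\ge1/8$.

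The law of $y\xi$ has density at least $1-Ks$ with respect to that of $\xi$. Markov's inequality gives $\Pr(2w_{\rm cor}\ge\kappa/K)\le2K/n$. Outside $E$ we have $yf=c\cdot(y\xi)+2w_{\rm cor}$. Hence $\Pr(yf<0)\ge(1-Ks)/8-2K/n-p$. ∎

### C.3 Each View Adds an Exponential

**Lemma C.3.** *With or without padding, run (1) from $\theta_0=0$, with steps $\eta_t\in[0,K]$ and arbitrary vectors $g$ that agree on copies of a voter. Suppose that, at each $t<T$ with $c_K\le0$, some $A_t\in[0,1]$ satisfies*
$$\max_h\big|g_h-\mathbb E[h(A_tf-y)]\big|\le\varepsilon^2,\qquad A_t\sqrt\nu\le10\varepsilon,\qquad|A_t\nu-\mu|\le100\varepsilon^2.\tag{4}$$
*Then, for large $K$, we have $c_K\le0$ at every $t\le\min\{T,\operatorname{tow}(K)\}$.*

*Proof.* Set $\eta_t=0$ for $t\ge T$. Such steps contribute nothing to the sums below. Copies of a voter keep equal logits throughout.

For $|j|\ge3$, let $q_j=\mathcal Q_j(h_j^+)$ and $R_j=(1-q_j)/q_j$, so that $R_j(0)=n$. For $3\le k\le K$, let $T_k$ be the first time that $R_j<n/2$ for some $|j|\ge k$. These times are nondecreasing in $k$. Before $T_k$, all views $|j|\ge k$ have $c_j\le0$ and $q_j\le2/n$. It suffices to prove $T_K>\operatorname{tow}(K)$, so assume $T_K<\infty$. With $Z=\sum_ve^{\beta_v}\ge2K$, define
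$$u(t)=\sum_{t'<t}\frac{\eta_{t'}}{Z_{t'}}\le t,\qquad S_j(t)=\sum_{t'<t}\eta_{t'}\rho_{t'}(j),\qquad u_k=u(T_k).$$

*Step 1: the gradient in an unreversed view.* Fix $t<\min(T,T_k)$ and $|j|\ge k$. Put $\varphi_j=\mathbb E[\xi_j(A_tf-y)]$. By (4), $\varphi_j=O(\varepsilon)$ and $G=O(\varepsilon^2)$.

Write $h_j^-=-\xi_j+\mathbb 1_E(\xi_j-y)$. The second term has correlation $p(1+O(s))$ with $-y$. By Cauchy–Schwarz, its correlation with $A_tf$ is $O(\varepsilon\sqrt p)$. Therefore
$$g_{h_j^+}=\varphi_j+o(p),\qquad g_{h_j^-}=p-\varphi_j+o(p),\qquad G_j-G=p-\varphi_j+o(p).\tag{5}$$

Apply $e^x\le1+x+x^2$ to $x=\eta_t\rho(j)(G_j-G)=O(K\varepsilon)$. Since $\eta_t(G_j-G)^2=o(p)$, one step increases $e^{-\beta_j}$ by at most $(\eta_t/Z_t)(2p-\varphi_j)$. Thus, for $t\le T_k$,
$$0<e^{-\beta_j(t)}\le1+\sum_{t'<t}\frac{\eta_{t'}}{Z_{t'}}\big(2p-\varphi_j(t')\big)\le1+u(t).\tag{6}$$

*Step 2: reversal takes time exponential in past activity.* By (1), one step changes $\ln R_j$ by
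$$\eta_t\rho(j)(1+1/n)\,q_j(1-q_j)\,(g_{h_j^+}-g_{h_j^-}).$$
Using $e^x\ge1+x$, the identity $R_jq_j=1-q_j$ and (5), we get
$$R_j(t+1)-R_j(t)\ge\eta_t\rho(j)\big(2\varphi_j-p+o(p)\big).$$
The same step changes $-2\beta_j$ by $\eta_t\rho(j)(2p-2\varphi_j+o(p))$. The terms in $\varphi_j$ cancel, so $R_j-2\beta_j$ increases by at least $\eta_t\rho(j)p/2$. With (6), this gives
$$R_j(T_k)\ge n+\frac p2S_j(T_k)-2\ln(1+u_k).$$
For the view $j$ that triggers $T_k$, it follows that
$$\ln(1+u_k)>\frac n4+\frac p4S_j(T_k).\tag{7}$$
In particular, $u_k\ge1/p$.

*Step 3: the later views stay active.* Let $z$ be the average of $A_tc(t)$ over $t<T_k$, with weights $\eta_t/(Z_tu_k)$. Let $\mathbf e_j$ be the $j$th basis vector. By (3), $\varphi_j$ is within $2p$ of $\langle A_tc-c^\circ,\mathbf e_j\rangle$. Dividing (6) by $u_k$ therefore gives
$$\langle z-c^\circ,\mathbf e_j\rangle\le5p\qquad(|j|\ge k).$$
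Equivalently, the second difference of $z-c^\circ$ at $j$ is at least $-10p$. So the sequence
$$j\mapsto z_j-c_j^\circ-5p(j-k)(2K-k-j)$$
is convex on $\{k,\dots,2K-k\}$. At both endpoints $z_j\le0$, so the sequence is at most $sk$ there, and hence everywhere. For $|j|>k$ this yields
$$z_j\le-(|j|-k)(s-10Kp)\le-s/2.$$
Since $\rho(j)\ge-A_tc_j$ and $Z\ge1$, we conclude that
$$S_j(T_k)\ge su_k/2\qquad(|j|>k).\tag{8}$$

*Step 4: the recursion.* For $k\ge4$, the view that triggers $T_k$ has $|j|>k-1$. Apply (8) at level $k-1$, and then (7). With $a=ps/8$, this gives $\ln(1+u_k)>n/4+au_{k-1}$. For large $K$ we have $a(e^{n/4}-1)\ge\operatorname{tow}(3)$. Hence
$$au_3\ge\operatorname{tow}(3),\qquad au_k\ge\exp(au_{k-1}),$$
and so $T_K\ge u_K>\operatorname{tow}(K)$. ∎

## D Proofs of the Lower Bounds

### D.1 From the Sample to the Distribution

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all sample means of $yh$ and $hh'$ are within $K^{-20}$ of their expectations. We work on this event. Note that $m^{-1/2}\lesssim\sqrt\psi=O(K^{-20})$ for each of $\psi_r,\psi_e,\psi_d$.

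Let $\Lambda$ bound the entries of $\nabla_w\Psi$, up to a common additive constant. Suppose the relevant empirical quantities lie in $[0.1,0.9]$. By Lemma B.4, the functions $\mu_-,\nu_+,\mathcal K_{\rm II}$ then approximate $\mu,\nu,4e$ with
$$\text{value error }O(K^{-20}),\qquad\text{entrywise gradient error }O(K^{-20}+\Lambda/\sqrt m).\tag{9}$$
The same holds for $(1-\lambda/2)\mathcal E_{\rm II}$ and $4e$, with $\Lambda/m$ in place of $\Lambda/\sqrt m$. By symmetry, the gradients along a run agree on copies of a voter.

For an order $\alpha>1$ and a distribution $x$ on $M$ points,
$$0\le\partial_iD_\alpha=\frac\alpha{\alpha-1}\cdot\frac{x_i^{\alpha-1}}{\sum_jx_j^\alpha}\le\frac{\alpha M}{\alpha-1}.$$
Write $D^v=D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)$. For $h\in\mathcal H_v$,
$$\partial_{w_h}\Psi=\partial_vD_\alpha(\rho\|\pi)+D^v+\partial_hD^v-\sum_{h'}\mathcal Q_v(h')\,\partial_{h'}D^v.$$
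All blocks have size at most $n+1$. Orders at least $1+1/K$ therefore give $\Lambda=O(K^8)$, and the gradient error is $O(K^{-17})=o(\varepsilon^2)$.

### D.2 Proof of Theorem 3.1

Use the problem without padding. Equations (2) and (9) show that $w^*$ has risk $0$ and $\mathcal C=O(K^{-4})$. The same certificate holds for any vote with a common training margin of at least $K^{-8}$, which justifies the remark on linear programming.

*The estimates (9) apply along the run.* We always have $|\hat\mu|\le(1+o(1))s$, so $\hat{\mathfrak R}=1/2+o(1)$. Initially $c_j$ equals $1/V$ for $|j|\le1$, equals $0$ for $|j|=2$, and equals $-(n-1)/((n+1)V)$ elsewhere. Also $\mathbb E[r^2]=O(p)$. Thus
$$\mu=(2+o(1))s/V,\qquad\nu=(2+o(1))/V^2,\qquad1-\mathcal C=(2+o(1))s^2.$$
As $\mathcal C$ never increases, every iterate has $\mu_->0$ and $\mu_-^2/\nu_+\ge1.9s^2$. Since $\mu_-\le\hat\mu$, this forces $\hat\nu\le\nu_+\le0.6$. So $\hat d\in[0.2,0.5]$, as required.

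*Verification of (4).* Suppose $c_K\le0$. From $\mu_->0$ we get $\mu\ge-\varepsilon^2$, so Lemma C.1 gives $\sigma\le8K^{5/2}\sqrt\nu+2K^{-2}$. By the same lemma,
$$1=\sum_jc_j+2\sigma\le(2K)^{3/2}(2\sqrt\nu+4p)+16K^{5/2}\sqrt\nu+4K^{-2}.$$
Therefore $\sqrt\nu\ge K^{-3}$.

Put $A=\mu_-/\nu_+$. From $\mu\le4\varepsilon\sqrt\nu$ and (9), we obtain in turn
$$A\sqrt\nu\le5\varepsilon,\qquad A\le5\varepsilon K^3\le1,\qquad|A\nu-\mu|=O(K^{-20}).$$
Moreover $\nabla_w\mathcal C=2Ag$, where
$$g_h=\tfrac A2\,\partial_h\nu_+-\partial_h\mu_-=\mathbb E[h(Af-y)]+o(\varepsilon^2).$$
So (4) holds, with effective step $2A\eta_t\le K$.

Lemma C.3, applied up to the first time that $c_K>0$, now gives $c_K\le0$ for all $t\le\operatorname{tow}(K)$. At those times, $1-\mathcal C=A^2\nu_+\le26\varepsilon^2\le K^{-8}$. The risk is at least $1/9$ by Lemma C.2. ∎

### D.3 Proof of Theorem 3.2

Draw an example from the padded problem with probability $1/2$. Otherwise, draw an example on which every voter is correct. Keep $\mu$, $\nu$ and $\mathbb E$ for the padded part. Then $4e=(1-2\mu+\nu)/2$, so $\hat e\in[0.1,0.9]$ and (9) applies. For a constant $C_F\ge1$, and up to a common constant in the gradient,
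$$F=C_F\big(4e+O(K^{-20})\big),\qquad\partial_hF=C_F\big(\mathbb E[h(f-y)]+o(\varepsilon^2)\big).$$

Initially the constant voters cancel, and the other views have total weight at most $K^{-5}$. Hence $\nu-2\mu=O(K^{-10})$. Since $F$ never increases, $\nu-2\mu\le\varepsilon^2$ throughout the run.

When $c_K\le0$, Lemma C.1 gives $\nu\le\varepsilon^2+8\varepsilon\sqrt\nu$. It follows that $\sqrt\nu\le9\varepsilon$ and $-\varepsilon^2/2\le\mu\le36\varepsilon^2$. So (4) holds with $A=1$ and effective step $C_F\eta_t$.

By Lemmas C.3 and C.1, for $t\le\operatorname{tow}(K)$,
$$1-2\mu+\nu\ge1-8\varepsilon\sqrt\nu+\nu\ge1-16K^{-9}.$$
At $w^*$, the left side equals $(1-K^{-8})^2$. The gap in $F$ is therefore at least $(1-o(1))K^{-8}$. ∎

### D.4 Proof of Theorem 4.1

Only the bound on $\Lambda$ changes. Now $\Psi=\mathrm{KL}(w\|w(0))$, so we may take $\Lambda=\max_h|\ln(w_h/w_h(0))|$.

We argue by induction on $t$ in the stated range. Suppose (4) held at all earlier steps. Then $c_K\le0$ up to time $t$, by Lemma C.3. Those steps had $\|g\|_\infty=O(\varepsilon)$ and effective size at most $K$. Lemma B.2(1), applied to each block with $a_t=1$, gives
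$$\Lambda\le2(n+1)\ln(1+2t).$$
If $\ln t\le\sqrt m/K^{17}$, then $\Lambda/\sqrt m=O(K^{-10})=o(\varepsilon^2)$. The preceding proofs then verify (4) at time $t$. For $\mathcal E_{\rm II}$ the error term is $\Lambda/m$, so $\ln t\le m/K^{17}$ suffices. ∎

## E Proofs for Orders at Most One

### E.1 Proof of Theorem 4.2

*Convexity and smoothness.* For $\alpha<1$, $D_\alpha(\cdot\|P)$ is a positive multiple of minus the logarithm of a concave function, so it is convex. So is KL. Each term $\rho(v)D^v$ is a perspective of such a function. Hence $F$ is convex in $w$.

On a block $z\in\mathbb R^M$ with $x=\operatorname{softmax}(z)$ and $\alpha<1$,
$$D_\alpha=\ln M+\frac{\ln\sum_ie^{\alpha z_i}-\alpha\ln\sum_ie^{z_i}}{\alpha-1}$$
has first and second directional derivatives $O_\alpha(1)$. For $\alpha=1$, these derivatives are $\sum_ix_i'\ln x_i$ and $\sum_i(x_i''\ln x_i+x_i'^2/x_i)$. Both are $O(1+\ln M)$, because $|x_i'|,|x_i''|=O(x_i)$.

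By Lemma B.1 and $\tau(1+\ln N)\le1$, the gradient and Hessian of $F$ in $\theta$ have norm at most a constant $L_\alpha\ge1$. Take $\eta_\alpha=1/L_\alpha$.

*A floor on the weights.* In every block, $\partial F/\partial z_i$ is a positive multiple of $x_iX_i+\tau\,\partial D_\alpha/\partial z_i$, where $|X_i|\le2+\tau\ln N\le3$. For $\alpha<1$, the inequality $\sum_jx_j^\alpha\le M^{1-\alpha}$ gives
$$\frac{\partial D_\alpha}{\partial z_i}=\frac{\alpha x_i}{1-\alpha}\Big(1-\frac{x_i^{\alpha-1}}{\sum_jx_j^\alpha}\Big)\le\frac{\alpha x_i}{1-\alpha}\big(1-(Mx_i)^{\alpha-1}\big).$$
For $\alpha=1$, the corresponding upper bound is $x_i\ln(Mx_i)$. In both cases $z_i$ can decrease only if $\ln(1/x_i)\le B$, and then $z_i\ge\max_jz_j-B$.

By Lemma B.3, every softmax probability is at least $(3N)^{-B-3}$. Thus every weight is at least $w_{\min}=(3N)^{-2B-6}$.

*The rate.* Let $\Delta_t=F(\theta_t)-\min F$. Convexity and Lemma B.1 give
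$$\Delta_t\le\max_h(G-g_h)\le2\|\nabla_\theta F\|/w_{\min}.$$
Smoothness then gives $\Delta_{t+1}\le\Delta_t-\eta w_{\min}^2\Delta_t^2/8$. So $1/\Delta_t$ grows by at least $\eta w_{\min}^2/8$ at each step. ∎

### E.2 Proof of Proposition 4.3

Take the uniform distribution on $2m$ points, all labeled $+1$. For each set of $m$ points, include a voter that errs exactly on that set. Add equally many copies of the voter that is always correct. If $\alpha<1$, make each voter a separate view. If $\alpha_v<1$, put the whole list in view $v$, add one other view with a single voter, and set $\rho(v)=1$.

Every sample misses at least $m$ points. Give weight $2/3$ to a voter that errs on $m$ missed points, and spread the remaining $1/3$ over the correct copies. The vote has risk $1/2$, while $\hat{\mathfrak R}=\hat e=\hat d=0$.

Let $a<1$ be the order in question. The correct copies alone contribute $3^{-a}2^{a-1}\ge1/3$ to $\sum_hQ(h)^aP(h)^{1-a}$. Hence $\Psi\le\ln2+(\ln3)/(1-a)$.

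Since $\overline{\mathrm{KL}}(0\|\psi)\le\psi$, all three bounds are $O((\Psi+\ln m)/m)$. To raise them to $1/2$, a correction to $\Psi$ must be $\Omega(m)=\Omega(\ln N)$. ∎

### E.3 Proof of Corollary 4.4

The bounds hold simultaneously for all posteriors, so the training objective does not affect validity. Raising the orders increases $\hat e+\tau\Psi$ by an amount in $[0,2\tau\ln N]$. Apply Theorem 4.2 with $\alpha=1/2$. ∎

## F Proof of the Tower Upper Bound

We prove Theorem 3.3. Let $\ell_h\in L^2(S)$ be the loss vector of $h$, and let $W=\sum_hw_h\ell_h$. Then $\hat e=\|W\|^2$, $g_h=2\langle\ell_h,W\rangle\in[0,2]$ and $G=2\|W\|^2$. Set
$$\iota=\frac\gamma{100N},\qquad\varrho=\frac\iota{12\cdot2^N},\qquad\vartheta=\frac{\varrho^4}{4N}.$$
Call an iterate *quiet* if $\|\nabla_\theta\hat e\|\le\vartheta$. By Lemma B.1, $\hat e$ never increases, and at most $2/(\eta\vartheta^2)$ iterates are not quiet. We bound the endpoint of an interval $[T,T']$ of quiet iterates on which the gap exceeds $\gamma$.

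*The gradient is nearly constant.* At a quiet iterate, let $I=\{h:w_h\ge\sqrt{\vartheta/N}\}$. Let $W_I$ be the point of least norm in $\operatorname{conv}\{\ell_h:h\in I\}$. Lemma B.1 gives $\langle W,W-W_I\rangle\le\sqrt{N\vartheta}$. Optimality of $W_I$ gives
$$\langle W_I,W-W_I\rangle\ge-\sum_{h\notin I}w_h\ge-\sqrt{N\vartheta}.$$
Hence $\|W-W_I\|\le\varrho$.

A quiet step moves $W$ by at most $\varrho$, so consecutive points $W_I$ are within $3\varrho$ of each other. There are fewer than $2^N$ such points. Thus $W$ stays within $3\varrho2^N$ of its value at time $T$. Consequently $g_h$ and $G$ stay within $\iota$ of their values $g_h^\circ$ and $G^\circ$ at time $T$.

*There are two phases.* By convexity, some $h^*$ in some view $v$ has $g^\circ_{h^*}<G^\circ-\gamma$. Choose $\chi\in[G^\circ-\gamma,G^\circ-\gamma/2]$ at distance at least $20\iota$ from every $g_h^\circ$. This is possible because $40\iota N<\gamma/2$.

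Let $J=\sum_{h\in\mathcal H_v}\mathcal Q_v(h)g_h^\circ$. It is within $\iota$ of $G_v$, and it moves by at most $\iota$ along one step. Suppose a step starts with $|J-\chi|\le\iota$. The derivative of $J$ along that step is
$$\sum_{h\in\mathcal H_v}\mathcal Q_v(h)(g_h^\circ-J)\,\Delta\omega_h,\qquad\Delta\omega_h=-\eta w_h(g_h-G_v).$$
Both $g_h^\circ-J$ and $g_h-G_v$ have the sign of $g_h^\circ-\chi$, so the derivative is nonpositive. Therefore, once $J\le\chi$, this persists to the end of the interval.

The interval thus splits at some time $T_1$. On $[T,T_1)$ we have $J>\chi$, so $g_{h^*}-G_v\le-18\iota$. On $[T_1,T')$ we have $J\le\chi$, so $G_v-G\le-18\iota$.

*Both phases end.* Put $P(T)=N(5(1+2T)/\iota)^N$. Apply Lemma B.2 inside view $v$, with $a_t=2\eta\rho_t(v)$. It gives $\sum_{t<T_1}2\eta\rho_t(v)\le P(T)$.

Now apply the lemma to $\beta$, with $a_t=2\eta$ and clock $u$. Its first two parts give
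$$\sum_{t<T_1}2\eta\rho_t(v)\ge\sum_{t<T_1}\frac{u(t+1)-u(t)}{1+2u(t)}\ge\frac12\ln(1+2u(T_1))\ge\frac1{2N}\ln\frac{2\eta T_1}N.$$
Hence $T_1\le(N/\eta)\exp(2NP(T))$. Its last two parts, applied to $\beta$ in the second phase, give $2\eta T'\le P(T_1)$.

So $T'$ is bounded by a fixed number of iterated exponentials of $T+N/(\eta\gamma)$. There are at most $1+2/(\eta\vartheta^2)=(2^N/\gamma)^{O(1)}/\eta$ maximal quiet intervals. Iterating the bound over them proves the theorem. ∎
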